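# On Weak Learnability and Relaxed Linear Separability: A Short Proof via the Exponential Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shalev-Shwartz and Singer introduced a family of relaxations of weak learnability, together with a boosting algorithm whose relaxed margin comes within $\epsilon$ of the relaxed edge in $O(\log(m)/\epsilon^2)$ iterations. We give a short, self-contained proof of this theorem for the same algorithm, the entire family, and the same constant. The proof shows that, under every relaxation, the algorithm uses ordinary exponential weights once the examples are granted their best slack. The analysis then needs no Fenchel duality theorem, no Lagrange multipliers, and no theory of strongly convex functions. The equivalence of weak learnability and linear separability, in its exact and relaxed forms, follows as a corollary.

## 1 Introduction

A training set is weakly learnable if every distribution over its examples admits a base hypothesis with a positive edge. One contradictory pair of examples destroys this property. Shalev-Shwartz and Singer [SSS08, SSS10] therefore added a convex penalty on the distribution. They showed that the smallest penalized edge $\rho$ equals the optimal value of a margin penalized by hinge losses [SSS08, Thm. 7]. Their development culminates in a boosting algorithm whose relaxed margin on $m$ examples is at least $\rho-\epsilon$ after $O(\log(m)/\epsilon^2)$ iterations [SSS08, Thm. 9].

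In this paper we prove the latter theorem directly and deduce the equivalence from it. We regard a relaxation as a convex set of slack vectors that may be added to the margins, and our potential is the exponential loss under the best slack. A single one-dimensional derivative shows that the resulting exponential weights are exactly the distribution chosen by the algorithm. The progress made in a round then follows from Hoeffding's lemma. The margin bound follows because each term of the exponential loss is at most the whole sum.

**Related Work** The shortest earlier analysis that we know views the algorithm as an instance of the Frank–Wolfe method [FW56, Jag13]. Mitsuboshi, Hatano and Takimoto [MHT22] develop this view for capped distributions. General primal-dual analyses, under strong convexity or curvature assumptions, appear in [Bac15, Peñ19]. To reach the full theorem, this route needs three ingredients besides the Frank–Wolfe recursion:

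1. the strong convexity of the relative entropy in the $\ell_1$ norm;
2. the theorem that the conjugate of a strongly convex function is differentiable and smooth [SSS08, Lemma 18];
3. a Fenchel duality argument that turns a minimum over distributions into a hinge-loss objective [SSS08, Lemma 8].

The original proof invokes Fenchel duality once more to identify the optimal value with $\rho$. We replace all of these by a change of variables (Lemma 3) and one elementary lemma (Lemma 5). The recursion is standard and we keep it. As in [MHT22], we measure progress against the edge guarantee.

The other ideas also have precedents. Slack variables enter the exponential loss in [ROM01]. Closest to our approach is the work of Warmuth, Glocer and Vishwanathan [WGV08] on a totally corrective algorithm for capped distributions. They obtain a log-sum-exp of margins plus slack by Lagrange duality, and bound its progress with the slack held fixed. Our contribution is a direct argument that such a potential governs the algorithm of [SSS08] for every relaxation, and gives both the rate and the hinge-loss formula. Taking the closure of a set of exponential weights follows [CSS02]. The geometric-mean argument in Lemma 5 is related to the Pythagorean inequality for log-convex sets [CM03]. Deducing a minimax identity from an exponential weights algorithm is due to Freund and Schapire [FS96].

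## 2 Notation and basic definitions

Let $A\in[-1,1]^{m\times n}$, where $A_{i,j}$ is the label of example $i$ times the prediction of base hypothesis $j$. We write $A^\dagger$ for the transpose, $\mathbb S^m$ for the probability simplex, $\mathbb B_1^n$ for the unit $\ell_1$ ball, and $\mathbf e^i$ for the $i$th unit vector. The operation $[x]_+=\max\{0,x\}$ and the addition of a scalar to a vector both act coordinatewise.

**Definition 1 (relaxation)** *A relaxation function is a convex function $\ell:\mathbb R^m\to\mathbb R\cup\{\infty\}$ with $\ell(\mathbf 0)<\infty$ that does not increase when a coordinate is shrunk toward zero:*

$$\ell(\boldsymbol\theta-\alpha\theta_i\mathbf e^i)\le \ell(\boldsymbol\theta)\qquad\text{for all }\boldsymbol\theta,\ i,\text{ and }\alpha\in[0,1]. \tag{1}$$

*Its penalty is*

$$f(\mathbf d)=\sup_{\boldsymbol\theta}\big(\langle\mathbf d,\boldsymbol\theta\rangle-\ell(\boldsymbol\theta)\big). \tag{2}$$

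**Definition 2 (relaxed edge and margin)** *The matrix $A$ is $(\rho,f)$-weak-learnable, for a real number $\rho$, if*

$$\rho=\min_{\mathbf d\in\mathbb S^m}\big(\|A^\dagger\mathbf d\|_\infty+f(\mathbf d)\big).$$

*The relaxed margin of a weight vector $\mathbf w$ is*

$$M(\mathbf w)=\sup_{\gamma\in\mathbb R}\big(\gamma-\ell([\gamma-A\mathbf w]_+)\big).$$

We fix such $\ell$, $f$, $A$ and $\rho$ throughout. In particular, $f$ is finite somewhere on $\mathbb S^m$.

This setting contains that of [SSS08], which starts from a closed convex $f$ and takes $\ell$ to be its Fenchel conjugate $f^\star$. Their assumption (i), $\min f=0$, gives $\ell(\mathbf 0)=0$. Their assumption (ii), on the domain of $f$, is not needed here. Their assumption (iii) is Eq. (1). Eq. (2) is how their algorithm defines $f$ from its input $f^\star$, and it returns the original function by the standard identity $f^{\star\star}=f$ for proper closed convex functions. This identity serves only to match the two formulations.

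For $\mathbf d\in\mathbb S^m$ and any nonnegative vector $\mathbf r$, let

$$D(\mathbf d\|\mathbf r)=\sum_{i:\,d_i>0}d_i\log\frac{d_i}{r_i},\qquad h(\mathbf d)=\sum_{i:\,d_i>0}d_i\log(m\,d_i).$$

As a map into $(-\infty,\infty]$, $D$ is continuous in $\mathbf r$. We use two classical inequalities, whose short proofs are in the appendix. For $\mathbf d,\mathbf p\in\mathbb S^m$ and $\mathbf v\in\mathbb R^m$,

$$D(\mathbf d\|\mathbf p)\ge0,\ \text{ with equality only if }\mathbf d=\mathbf p, \tag{3}$$

$$\log\sum_i p_ie^{v_i}\le\langle\mathbf p,\mathbf v\rangle+\tfrac12\|\mathbf v\|_\infty^2. \tag{4}$$

Taking $\mathbf p$ uniform in Eq. (3) shows that $h\ge0$.

## 3 Relaxations as slack

A relaxation allows us to add a vector $\boldsymbol\theta$ to the margins, provided that every example then pays $\ell(\boldsymbol\theta)$. Accordingly, define the set of slack vectors

$$K=\{\boldsymbol\theta-c\ :\ \boldsymbol\theta\in\mathbb R^m,\ c\in\mathbb R,\ \ell(\boldsymbol\theta)\le c\}.$$

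This set is nonempty, and it is convex because $\ell$ is. It describes both the penalty and the margin.

**Lemma 3** *For all $\mathbf d\in\mathbb S^m$ and $\mathbf w\in\mathbb R^n$,*

$$f(\mathbf d)=\sup_{\boldsymbol\xi\in K}\langle\mathbf d,\boldsymbol\xi\rangle,\qquad M(\mathbf w)=\sup_{\boldsymbol\xi\in K}\ \min_i\,(A\mathbf w+\boldsymbol\xi)_i.$$

**Proof:** The first identity is Eq. (2), since $\sum_i d_i=1$.

For the second, take $\boldsymbol\xi=\boldsymbol\theta-c$ with $\ell(\boldsymbol\theta)\le c$, and put $\gamma=\min_i(A\mathbf w+\boldsymbol\theta)_i$. Each $[\gamma-(A\mathbf w)_i]_+$ lies between $0$ and $\theta_i$. Applying Eq. (1) to one coordinate at a time gives $\ell([\gamma-A\mathbf w]_+)\le c$. Hence $M(\mathbf w)\ge\gamma-c=\min_i(A\mathbf w+\boldsymbol\xi)_i$.

Conversely, given $\gamma$, put $\boldsymbol\theta=[\gamma-A\mathbf w]_+$. If $\ell(\boldsymbol\theta)$ is finite, then $\boldsymbol\xi=\boldsymbol\theta-\ell(\boldsymbol\theta)$ lies in $K$ and $\min_i(A\mathbf w+\boldsymbol\xi)_i\ge\gamma-\ell(\boldsymbol\theta)$. ■

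## 4 The boosting algorithm

Fig. 1 gives the algorithm of [SSS08], with the sign of the chosen hypothesis written explicitly. Their choice of parameter is $\beta=\epsilon/(2\log m)$.

> INPUT: matrix $A$, relaxation function $\ell$ with penalty $f$, parameter $\beta>0$
>
> INITIALIZE: $\mathbf w_1=\mathbf 0$
>
> FOR $t=1,\dots,T$
>
> - $\mathbf d_t=\operatorname{argmin}_{\mathbf d\in\mathbb S^m}\big(\langle\mathbf d,A\mathbf w_t\rangle+f(\mathbf d)+\beta h(\mathbf d)\big)$
> - choose $\mathbf s_t\in\{\pm\mathbf e^1,\dots,\pm\mathbf e^n\}$ with $\langle\mathbf d_t,A\mathbf s_t\rangle=\|A^\dagger\mathbf d_t\|_\infty$
> - $\mathbf v_t=A(\mathbf s_t-\mathbf w_t)$
> - $\eta_t=\max\{0,\min\{1,\ \beta\langle\mathbf d_t,\mathbf v_t\rangle/\|\mathbf v_t\|_\infty^2\}\}$ (any $\eta_t\in[0,1]$ if $\mathbf v_t=\mathbf 0$)
> - $\mathbf w_{t+1}=(1-\eta_t)\mathbf w_t+\eta_t\mathbf s_t$
>
> OUTPUT: $\mathbf w_{T+1}$

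Figure 1: The boosting algorithm of Shalev-Shwartz and Singer.

**Theorem 4 ([SSS08, Thm. 9])** *For every $\beta>0$ and $T\ge1$, the output of Fig. 1 lies in $\mathbb B_1^n$ and satisfies*

$$M(\mathbf w_{T+1})\ \ge\ \rho-\beta\log m-\frac{8}{\beta(T+3)}.$$

*In particular, if $m\ge2$, $\beta=\epsilon/(2\log m)$ and $T+2\ge32\log(m)/\epsilon^2$, then $M(\mathbf w_{T+1})>\rho-\epsilon$.*

The condition on $T$ is the one obtained in the original proof. Since the last inequality is strict, some finite $\gamma$ achieves $\gamma-\ell([\gamma-A\mathbf w_{T+1}]_+)\ge\rho-\epsilon$. In Sec. 5 we show that $\rho$ is the optimal value.

### 4.1 Proof of convergence rate

Let $R(\mathbf w)$ be the set of all vectors $\mathbf r$ of the form

$$r_i=\tfrac1m\,e^{-(A\mathbf w+\boldsymbol\xi)_i/\beta},\qquad\boldsymbol\xi\in K.$$

The exponential loss under the best slack, and our potential, are

$$Z(\mathbf w)=\inf_{\mathbf r\in R(\mathbf w)}\sum_i r_i,\qquad F(\mathbf w)=-\beta\log Z(\mathbf w).$$

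By Lemma 3, every $\mathbf r\in R(\mathbf w)$ has a coordinate that is at least $\frac1m e^{-M(\mathbf w)/\beta}$. Therefore

$$M(\mathbf w)\ge F(\mathbf w)-\beta\log m. \tag{5}$$

The key lemma relates $F$ to the distribution chosen by the algorithm.

**Lemma 5** *Fix $\mathbf w$ and let $\Phi(\mathbf d)=\langle\mathbf d,A\mathbf w\rangle+f(\mathbf d)+\beta h(\mathbf d)$. Then $\Phi$ has a unique minimizer $\mathbf p$ over $\mathbb S^m$, and $\Phi(\mathbf p)=F(\mathbf w)$ is finite. Moreover, for all $\mathbf u\in\mathbb R^n$,*

$$F(\mathbf w+\mathbf u)\ \ge\ F(\mathbf w)+\langle\mathbf p,A\mathbf u\rangle-\frac{\|A\mathbf u\|_\infty^2}{2\beta}. \tag{6}$$

**Proof:** Write $R=R(\mathbf w)$ and $Z=Z(\mathbf w)$. A minimizing sequence for $Z$ is bounded, so the closure of $R$ contains a nonnegative vector $\mathbf q$ with $\sum_i q_i=Z$.

If $\mathbf r\in R$ corresponds to $\boldsymbol\xi$, then $\beta D(\mathbf d\|\mathbf r)=\langle\mathbf d,A\mathbf w+\boldsymbol\xi\rangle+\beta h(\mathbf d)$. Lemma 3 and continuity thus give, for all $\mathbf d\in\mathbb S^m$,

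$$\Phi(\mathbf d)=\beta\sup_{\mathbf r\in R}D(\mathbf d\|\mathbf r)\ \ge\ \beta D(\mathbf d\|\mathbf q). \tag{7}$$

Since $\Phi$ is finite somewhere, $\mathbf q\ne\mathbf 0$ and $F(\mathbf w)$ is finite. Setting $\mathbf p=\mathbf q/Z$, we obtain

$$\Phi(\mathbf d)\ge F(\mathbf w)+\beta D(\mathbf d\|\mathbf p). \tag{8}$$

Now take $\mathbf r\in R$ and $\alpha\in(0,1)$. Because $K$ is convex, $R$ is closed under coordinatewise weighted geometric means. Hence $(q_i^{1-\alpha}r_i^\alpha)_i$ lies in the closure of $R$, and

$$\sum_{i:\,q_i>0}q_i\,(r_i/q_i)^\alpha\ \ge\ Z.$$

Equality holds at $\alpha=0$, so the derivative there is nonnegative:

$$\sum_{i:\,q_i>0}q_i\log(r_i/q_i)\ge0.$$

After division by $Z$, this says $D(\mathbf p\|\mathbf r)\le D(\mathbf p\|\mathbf q)=-\log Z$. By Eq. (7), $\Phi(\mathbf p)\le F(\mathbf w)$. Eqs. (8) and (3) now show that $\mathbf p$ is the unique minimizer and that $\Phi(\mathbf p)=F(\mathbf w)$.

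Finally, keeping the slack fixed while moving to $\mathbf w+\mathbf u$ multiplies each $r_i$ by $e^{-(A\mathbf u)_i/\beta}$. Letting $\mathbf r\to\mathbf q$ gives

$$Z(\mathbf w+\mathbf u)\le Z\sum_i p_i\,e^{-(A\mathbf u)_i/\beta}.$$

Taking logarithms and applying Eq. (4) yields Eq. (6). ■

**Proof of Thm. 4:** Each $\mathbf w_t$ lies in $\mathbb B_1^n$ by convexity, so $\|\mathbf v_t\|_\infty\le2$. Put $\delta_t=\rho-F(\mathbf w_t)$, and apply Lemma 5 at $\mathbf w_t$, where $\mathbf p=\mathbf d_t$. The definition of $\rho$, the identity $\Phi(\mathbf d_t)=F(\mathbf w_t)$, and $h\ge0$ give

$$\langle\mathbf d_t,\mathbf v_t\rangle=\|A^\dagger\mathbf d_t\|_\infty-\langle\mathbf d_t,A\mathbf w_t\rangle\ \ge\ \rho-f(\mathbf d_t)-\langle\mathbf d_t,A\mathbf w_t\rangle\ \ge\ \delta_t.$$

The step $\eta_t$ maximizes $\eta\langle\mathbf d_t,\mathbf v_t\rangle-\eta^2\|\mathbf v_t\|_\infty^2/(2\beta)$ over $[0,1]$. Hence Eq. (6), with $\mathbf u=\eta_t(\mathbf s_t-\mathbf w_t)$, implies

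$$\delta_{t+1}\le(1-\eta)\,\delta_t+2\eta^2/\beta\qquad\text{for every }\eta\in[0,1].$$

It follows that $\delta_t\le 8/(\beta(t+2))$ for all $t\ge2$. Indeed, $\eta=1$ gives $\delta_2\le2/\beta$, and $\eta=2/(t+2)$ gives the inductive step

$$\delta_{t+1}\le\frac{8(t+1)}{\beta(t+2)^2}\le\frac{8}{\beta(t+3)}.$$

Combining the bound on $\delta_{T+1}$ with Eq. (5) proves the main inequality. For the stated $\beta$ and $T$, its first error term equals $\epsilon/2$ and its second is less than $\epsilon/2$. ■

## 5 Weak-learnability and linear-separability

The proof above did not use the equivalence of edges and margins, so we can now deduce it.

**Corollary 6 ([SSS08, Thm. 7])** $\ \max_{\mathbf w\in\mathbb B_1^n}M(\mathbf w)=\rho$.

**Proof:** For $\mathbf w\in\mathbb B_1^n$, $\boldsymbol\xi\in K$ and $\mathbf d\in\mathbb S^m$,

$$\min_i(A\mathbf w+\boldsymbol\xi)_i\le\langle\mathbf d,A\mathbf w\rangle+\langle\mathbf d,\boldsymbol\xi\rangle\le\|A^\dagger\mathbf d\|_\infty+f(\mathbf d).$$

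Thus $M(\mathbf w)\le\rho$ by Lemma 3. Thm. 4 with $\beta=T^{-1/2}$ and $T\to\infty$ shows that the supremum equals $\rho$. It is attained because Lemma 3 makes $M$ Lipschitz continuous on the compact set $\mathbb B_1^n$. ■

**Corollary 7 ([SSS08, Thm. 4])** $\ \max_{\mathbf w\in\mathbb B_1^n}\min_i(A\mathbf w)_i=\min_{\mathbf d\in\mathbb S^m}\|A^\dagger\mathbf d\|_\infty$.

**Proof:** Let $\ell$ be $0$ at the origin and $\infty$ elsewhere. Then $f\equiv0$ and $M(\mathbf w)=\min_i(A\mathbf w)_i$, so Corollary 6 applies. ■

With this $\ell$, Thm. 4 is the guarantee for the hard margin. With $\ell=\nu\|\cdot\|_1$ and $\nu\ge1/m$, it is the guarantee for the soft margin.

The statements in [SSS08] write a maximum over $\gamma$ and leave the closedness of $f$ implicit. The next example shows that they must be read as we have read them, with a supremum and a closed $f$.

**Example 1** Let $A=(1,0)^\dagger$, and let $f$ be $0$ on the Euclidean ball of radius $1/\sqrt2$ and $\infty$ elsewhere. Assumptions (i)–(iii) of [SSS08] hold, $\ell=\|\cdot\|_2/\sqrt2$, and $\rho=1/2$. For $|w|\le1$ and $\boldsymbol\theta=[\gamma-Aw]_+$,

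$$\gamma-\ell(\boldsymbol\theta)\le\gamma-\tfrac12(\theta_1+\theta_2)\le\tfrac w2\le\tfrac12.$$

Equality throughout would require both $\theta_1=\theta_2$ and $\boldsymbol\theta=(\gamma-1,\gamma)$, so no $\gamma$ attains $\rho$. Next, raise $f(\frac12,\frac12)$ to $1$. The resulting function is convex but not closed, and it has the same conjugate. The margin $M$ is unchanged, while $\rho$ becomes $3/2$.

## 6 Discussion

Each assumption has one role in the proof. Eq. (1) converts slack into hinge losses. The convexity of $\ell$ identifies $\mathbf d_t$ with normalized exponential weights. The only second-order estimate is Eq. (4), which concerns plain exponential weights and does not involve the relaxation. This is why no smoothness theorem for general conjugates is required.

The weak learner enters only through the inequality $\langle\mathbf d_t,A\mathbf s_t\rangle+f(\mathbf d_t)\ge\rho$. If it guarantees this inequality in every round with some smaller $\rho'$, the same proof gives Thm. 4 with $\rho'$ in place of $\rho$. For capped distributions, this form of the guarantee appears in [MHT22].

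## A Technical lemmas

**Lemma 8 (Gibbs' inequality)** *Eq. (3) holds.*

**Proof:** We may assume that $D(\mathbf d\|\mathbf p)$ is finite. Since $\log x\le x-1$, we have $-D(\mathbf d\|\mathbf p)\le\sum_{i:\,d_i>0}(p_i-d_i)\le0$. Equality forces $p_i=d_i$ whenever $d_i>0$, and hence $\mathbf p=\mathbf d$. ■

**Lemma 9 (Hoeffding's lemma [Hoe63])** *Eq. (4) holds.*

**Proof:** Let $\psi(s)=\log\sum_i p_ie^{sv_i}$. Then $\psi(0)=0$ and $\psi'(0)=\langle\mathbf p,\mathbf v\rangle$. Also, $\psi''(s)$ is the variance of $v_i$ under the distribution proportional to $p_ie^{sv_i}$, so it is at most $\|\mathbf v\|_\infty^2$. Taylor's theorem gives the bound on $\psi(1)$. ■
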